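# Maximizing nonnegative objectives over the quadratic assignment polytope within O(n^0.54), and Max 2-CSP within O(N^0.27)

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We consider the maximization of a nonnegative linear function over the quadratic assignment polytope of order $n$. The Adams–Johnson relaxation can overestimate the optimum by a factor $\Omega(n/\log^2 n)$, even with all the facets of Billionnet, Elloumi and Faye. We give a deterministic polynomial-time algorithm with ratio $O(n^{0.54})$ and an approximate separation algorithm with the same guarantee. The proof also gives ratio $O(N^{0.27})$ for Max 2-CSP with nonnegative weights, where $N$ is the number of variables times the alphabet size. This improves the ratio $O(N^{1/3})$ of Charikar, Hajiaghayi and Karloff. The running times are polynomials of very large degree.

**Key words:** quadratic assignment problem, polytope, approximation algorithm, constraint satisfaction, separation problem.

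## 1. Introduction, notations

The maximum quadratic assignment problem (Max QAP) is

$$\max_{\pi}\ \sum_{i} q_{i\,\pi(i)}+\sum_{i}\sum_{h\neq i} q_{i\,\pi(i)\;h\,\pi(h)},$$

where $\pi$ ranges over the permutations of $\{1,\dots,n\}$ and the coefficients are arbitrary nonnegative rationals. A permutation defines a point $(x,y)$, with $x_{ij}=1$ if $\pi(i)=j$, $x_{ij}=0$ otherwise, and $y_{ij\,hk}=x_{ij}x_{hk}$. The convex hull of these points is the quadratic assignment polytope $P_n$. We study maximization because the minimization problem admits no constant ratio unless P = NP (Sahni and Gonzalez 1976), and even deciding whether its optimum is zero is NP-hard.

Billionnet, Elloumi and Faye show that the equations of the relaxation of Adams and Johnson (1994) describe the affine hull of $P_n$. That relaxation, denoted $P_n'$, is thus the set of nonnegative points of the affine hull. They also give two exponential families of facets, $I_C$ and $I_L$, with a polynomial separation algorithm, and they ask what these results bring to the computation of bounds. Further facets are given by Jünger and Kaibel (2001) and Aurora and Tiwary (2020). We address the worst-case form of this question: how good a bound can be guaranteed in polynomial time?

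For coefficients of the form $q_{ij\,hk}=a_{ih}b_{jk}$, Nagarajan and Sviridenko (2009) obtain ratio $O(\sqrt n\log^2 n)$. Makarychev, Manokaran and Sviridenko (2014) obtain $O(\sqrt n)$ by rounding $P_n'$. Both results use the product form.

With arbitrary coefficients the closest problem is Max 2-CSP. There, $n$ variables take values in an alphabet of size $q$, each constraint involves two variables and has a nonnegative weight, and the satisfied weight is to be maximized. Put $N=nq$. Peleg (2007) obtains ratio $O(N^{1/2})$. Charikar, Hajiaghayi and Karloff (2011) obtain $O(N^{1/3})$, which is to our knowledge the best previous ratio for general instances. It corresponds to $n^{2/3}$ when $q=n$.

Better exponents are known under additional assumptions. For satisfiable projection games, Manurangsi and Moshkovitz (2017) obtain $1/4$, and Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan (2017) obtain about $0.233$. The latter authors adapt the log-density method, introduced for densest $k$-subgraph by Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan (2010). They identify $1/4$ as the natural threshold for general Max 2-CSP, and they approach it on semi-random instances.

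Put

$$c_0=\frac{1}{2+\sqrt{8/e}}=0.2691\ldots$$

For every fixed $c>c_0$, we obtain in deterministic polynomial time ratio $O(N^{c})$ for Max 2-CSP and ratio $O(n^{2c})$ for Max QAP. Nonnegativity of the weights is the only assumption. Section 2 gives two standard tools. Section 3 contains the main argument, which finds a partial fractional assignment of high density. Section 4 deduces the approximation and separation algorithms and compares them with the facets $I_C$ and $I_L$.

The algorithm of Section 3 enumerates sets built from neighbourhoods, as the log-density algorithms do. Its analysis is different: it follows a nested chain of subinstances ordered by a slope, in the spirit of the filtration of Harder and Narasimhan (1975).

We use the following notations.

A *system* is a finite set $V$ of items with two partitions, into *rows* and into *columns*. Rows and columns are both called *classes*.

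A set of items is *free* if it meets each class at most once.

Each free pair $\{u,v\}$ has a rational weight $w_{uv}\ge 0$. The other pairs have weight $0$.

For $p\in\mathbb R_+^V$ we put $w(p)=\sum_{\{u,v\}}w_{uv}p_up_v$, $p(S)=\sum_{u\in S}p_u$ and $|p|=p(V)$.

The vector $p$ is *admissible* if $p(\Gamma)\le1$ for every class $\Gamma$. The *density* of $p\neq0$ is $w(p)/|p|$.

The weight and the density of a set $S$ are those of its indicator vector $\mathbf 1_S$.

Finally, $z^+=\max(z,0)$.

## 2. Results on regular subgraphs and on rounding

Both results of this section are standard. We prove them in the form needed later.

**RESULT 1.**
Let $F\ne\emptyset$ be the edge set of a bipartite graph with at most $M$ vertices on each side, and let $L=1+\lfloor\log_2M\rfloor$. There is $F'\subseteq F$ with $|F'|\ge |F|/(2L^2)$ such that, on each side, the nonzero degrees of $F'$ are within a factor $8L^2$ of each other.

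PROOF.
Group the vertices of each side according to the interval $[2^j,2^{j+1})$ containing their degree. Some pair of groups $U,U'$ spans $m\ge|F|/L^2$ edges. Keep only these edges. The degrees in $U$ are at most $2|F|/|U|$, and similarly in $U'$.

Repeatedly delete the vertices of $U$ with current degree below $m/(4|U|)$ and those of $U'$ with current degree below $m/(4|U'|)$. Fewer than $m/2$ edges disappear. The remaining degrees in $U$ are at least $|F|/(4L^2|U|)$, and similarly in $U'$. □

**RESULT 2.**
From an admissible rational vector $p$ one can compute in polynomial time a free set of weight at least $w(p)/128$.

PROOF.
Let $Q(u,v)$ be the set of items other than $u,v$ that share a class with $u$ or $v$. The polynomial

$$G(z)=\sum_{\{u,v\}}w_{uv}z_uz_v\bigl(1-z(Q(u,v))\bigr)$$

is multilinear, and $G(p/8)\ge \frac12w(p/8)=w(p)/128$. Starting from $p/8$, fix the coordinates one at a time to $0$ or $1$ without decreasing $G$. Among the items set to $1$, keep those that share no class with another such item. They form a free set whose weight is at least the final value of $G$. □

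## 3. Dense admissible vectors

We begin with the numerical inequality that determines $c_0$.

**LEMMA 0.**
Let $r_1>\dots>r_K>0$, let $\alpha_k,\beta_k,\gamma_k\ge0$ and let $g>0$. Suppose that

$$\max\Bigl(\sum_{j\le k}\alpha_j,\ \sum_{j\le k}\beta_j\Bigr)+\sum_{j>k}\gamma_j\ \ge\ g\qquad(k=0,\dots,K).$$

Put $\kappa=\max(\sum r_k\alpha_k,\sum r_k\beta_k)$ and $\iota=\sum\gamma_k/r_k$. Then $\iota\kappa\ge 2g^2/e$.

PROOF.
By scaling, assume $g=1$. Let $L_k$ be the maximum appearing in the hypothesis, so that $L_0=0$ and $L_K\ge1$.

Define $\varphi_1$ on $(0,1]$ by $\varphi_1(z)=r_k$ if $\sum_{j<k}\alpha_j<z\le\sum_{j\le k}\alpha_j$, and $\varphi_1(z)=0$ if $z>\sum_j\alpha_j$. Define $\varphi_2$ in the same way from $\beta$. Both functions are nonincreasing and have integral at most $\kappa$.

The function $\varphi=\max(\varphi_1,\varphi_2)$ equals $r_k$ on $(L_{k-1},L_k]\cap(0,1]$. The intervals of index greater than $k$ have total length $(1-L_k)^+\le\sum_{j>k}\gamma_j$. Since $1/r_k$ increases with $k$, summation by parts gives

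$$\iota\ge\int_0^1\frac{dz}{\varphi(z)}.$$

Let $\psi(z)=\min(1/(1-z),e)$ and $\Psi(a)=\int_0^a\psi^2$. Then $\int_0^1\psi=2$, $\Psi(1)=2e-1$ and $(1-a)\Psi(a)\le a$. Moreover $\Psi$ is convex, so $(\Psi(a')-\Psi(a))/a'$ is nondecreasing in $a'\ge a$. Put $\chi_a=a^{-1}\mathbf 1_{(0,a]}$. For $0<a\le a'\le1$,

$$\int_0^1\psi^2\max(\chi_a,\chi_{a'})=\frac{\Psi(a)}a+\frac{\Psi(a')-\Psi(a)}{a'}\le\frac{\Psi(a)}a+\Psi(1)-\Psi(a)\le2e.$$

Each $\varphi_i$ is at most $\kappa$ times a convex combination of functions $\chi_a$. By convexity of the maximum, $\int_0^1\psi^2\varphi\le2e\kappa$. The Cauchy–Schwarz inequality now gives

$$4=\Bigl(\int_0^1\psi\Bigr)^2\le\int_0^1\frac1\varphi\cdot\int_0^1\psi^2\varphi\le 2e\,\iota\kappa.\qquad\square$$

Until Theorem 1, the system has $M$ items and weights in $\{0,1\}$, not all zero. Two items are *adjacent* if their pair has weight $1$. We write $E(S,T)$ for the number of adjacent ordered pairs in $S\times T$, and $\lg$ for the logarithm **in base $M$**.

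Fix $\varepsilon$ such that $1/\varepsilon\ge3$ is an integer, and put $\eta=\varepsilon^8$. We assume that $M$ is large enough in terms of $\varepsilon$. The constants in $O(\cdot)$ in Lemmas 2 to 5 are absolute.

**DEFINITION 1 (the algorithm).**
For $S,T\subseteq V$ and a positive integer $\lambda$:

- $S[\lambda]$ is obtained from $S$ by removing every item that lies in a class containing more than $\lambda$ items of $S$;
- $S_\lambda(T)$ is the set of items of $S$ whose number of neighbours in $T$ lies in $[\lambda,2\lambda)$.

The family $\mathcal S_0$ consists of $V$ and the singletons. The family $\mathcal S_{d+1}$ consists of all the sets $S$, $S[\lambda]$ and $S_\lambda(T)$ with $S,T\in\mathcal S_d$ and $\lambda\le M$. Note that $S[\lambda]=S$ for $\lambda\ge M$.

Let $d^*$ be the constant, depending only on $\varepsilon$, given by Lemma 4. The algorithm lists the vectors

$$p=\frac12\Bigl(\frac{\mathbf 1_S}{\lambda}+\frac{\mathbf 1_T}{\lambda'}\Bigr),\qquad S,T\in\mathcal S_{d^*},\quad \lambda,\lambda'\in\{1,\dots,M^2\},$$

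and returns a nonzero admissible one of largest density.

Since $d^*$ is constant, this takes polynomial time. Let $M^\sigma$ be the density returned. Two adjacent singletons give density $1/4$, so $\sigma\ge-\eta$.

For the analysis, fix a free set $H$ of largest density, and write this density as $M^\delta$. Our aim is to prove $\delta-\sigma\le c_0+O(\varepsilon)$.

**DEFINITION 2.**
A *configuration of depth $d$* is a triple $(S,T,F)$, where $S,T\in\mathcal S_d$ and $F$ is a nonempty set of adjacent ordered pairs in $(S\cap H)\times(T\cap H)$. We regard $F$ as a bipartite graph, and denote by $A\subseteq S$ and $B\subseteq T$ its two projections. The configuration is *clean* if:

- (C1) on each side, the nonzero degrees of $F$ are within a factor $M^{2\eta}$ of each other;
- (C2) each item of $S$ has at most $M^{2\eta}E(S,T)/|S|$ neighbours in $T$, and each item of $T$ has at most $M^{2\eta}E(S,T)/|T|$ neighbours in $S$;
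- (C3) each class contains at most $M^{2\eta}|S|/|A|$ items of $S$ and at most $M^{2\eta}|T|/|B|$ items of $T$.

Its parameters are

$$s=\lg|S|,\quad t=\lg|T|,\quad m=\lg E(S,T),\qquad a=\lg|A|,\quad b=\lg|B|,\quad f=\lg|F|,$$

$$J=(s+t-m)-(a+b-f).$$

A *subconfiguration* is a configuration whose three sets are contained in $S$, $T$ and $F$ respectively. When we pass to a subconfiguration, $\Delta$ denotes the old value of a quantity minus the new one.

The algorithm knows $S$ and $T$, but not $F$. The average degrees of $F$ on the two sides are $M^{f-a}$ and $M^{f-b}$. The number $M^J$ is the ratio between the proportion of $A\times B$ occupied by $F$ and the proportion of adjacent pairs in $S\times T$.

**LEMMA 1.**
Let $d_0=2(\lfloor4/\eta\rfloor+1)$. Every configuration of depth $d$ has a clean subconfiguration of depth $d+d_0$ with $\Delta f\le\eta$.

PROOF.
Let $L=1+\lfloor\log_2M\rfloor$. A *round* consists of the following four steps. Whenever $S$ and $T$ shrink, $F$ is restricted to $S\times T$.

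1) Apply Result 1 to $F$.

2) Replace $S$ by $S[\lambda]$ and $T$ by $T[\lambda']$, where $\lambda=\lceil64L^2|S|/|A|\rceil$ and $\lambda'=\lceil64L^2|T|/|B|\rceil$. At most $2|S|/\lambda\le|A|/(32L^2)$ classes are removed from $S$. Each contains at most one item of the free set $A$, and that item has degree at most $8L^2|F|/|A|$ in $F$. So each side loses at most a quarter of $F$.

3) Replace $(S,T)$ by $(S_\mu(T),T_{\mu'}(S))$, where the powers of two $\mu,\mu'$ are chosen to retain at least a fraction $1/L^2$ of $F$.

4) Apply Result 1 to $F$ again.

A round adds $2$ to the depth and retains at least a fraction $1/(8L^6)$ of $F$. The product $|S|\,|T|\,E(S,T)$ lies in $[1,M^4]$, and none of its factors increases. Hence one of the first $d_0/2$ rounds divides it by less than $M^\eta$. Stop after that round. Then $\Delta f\le\eta$, because $(8L^6)^{d_0/2}\le M^\eta$ for large $M$.

Let $\bar S,\bar T$ be the sets at the beginning of the last round, and let $S,T,A$ be the final sets. Step 4 gives (C1). By step 3, each item of $S$ has fewer than $2\mu$ neighbours in $T$, and

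$$\mu|S|\le E(\bar S,\bar T)\le M^\eta E(S,T).$$

This gives (C2) for $S$. By step 2, each class contains at most $65L^2|\bar S|/|A|\le65L^2M^\eta|S|/|A|$ items of $S$. This gives (C3) for $S$. The same arguments apply to $T$. □

**LEMMA 2.**
Every clean configuration of depth at most $d^*$ satisfies

$$\sigma\ge\min(f-a,\,f-b)-J-O(\eta).$$

PROOF.
In Definition 1 take $\lambda=\lfloor M^{2\eta}|S|/|A|\rfloor$ and $\lambda'=\lfloor M^{2\eta}|T|/|B|\rfloor$. The vector $p$ is admissible by (C3). It satisfies $|p|\le|A|+|B|$ and $w(p)\ge E(S,T)/(4\lambda\lambda')$. Therefore

$$\sigma\ge m-(s-a)-(t-b)-\max(a,b)-O(\eta)=f-J-\max(a,b)-O(\eta).\qquad\square$$

We thus look for a configuration in which $J$ is small while both average degrees of $F$ remain large.

**DEFINITION 3.**
Let $0<\theta<1$ and let $(S,T,F)$ be clean. A set $S'\subseteq S$ meeting $A$ is *$\theta$-rich* if

$$a-\lg|A\cap S'|<\theta\,(s-\lg|S'|)-\varepsilon^4 .$$

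Rich subsets of $T$ are defined in the same way from $B$.

If a $\theta$-rich set $S'$ belongs to one of the families $\mathcal S_d$, the corresponding *$\theta$-move* replaces $S$ by $S'$, restricts $F$ to $S'\times T$, and applies Lemma 1. Moves on $T$ are symmetric.

**LEMMA 3.**
Every $\theta$-move satisfies $\Delta s+\Delta t>\varepsilon^4$ and

$$\Delta f\le\theta\,\Delta m+O(\eta),\qquad\Delta(f-b)\le\theta\,\Delta s+O(\eta),\qquad\Delta(f-a)\le\theta\,\Delta t+O(\eta).$$

PROOF.
By symmetry, consider a move on $S$. Put $\tau=a-\lg|A\cap S'|\ge0$ and $\xi=s-\lg|S'|$, so that $\tau<\theta\xi-\varepsilon^4$. Lemma 1 only shrinks the sets, so

$$\Delta s\ge\xi>\varepsilon^4,\qquad\Delta a\ge\tau,\qquad\Delta b\ge0,\qquad\Delta t\ge0.$$

Condition (C2) gives $\Delta m\ge\xi-2\eta$. Condition (C1) and Lemma 1 give $\Delta f\le\tau+3\eta\le\theta\xi+3\eta$. The first two inequalities follow. The third follows from $\Delta f-\Delta a\le3\eta$. □

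Put $K=(1-2\varepsilon)/\varepsilon^2$ and $\theta_k=\varepsilon+k\varepsilon^2$ for $k=0,\dots,K$. Thus $\theta_0=\varepsilon$ and $\theta_K=1-\varepsilon$.

**LEMMA 4.**
There is a constant $d^*$, depending only on $\varepsilon$, and there are clean configurations $\mathcal K_0,\dots,\mathcal K_K$ of depth at most $d^*$, each a subconfiguration of the preceding one, with the following properties. A subscript $k$ refers to $\mathcal K_k$.

(i) $\min(f_0-a_0,\,f_0-b_0)\ge\delta-O(\varepsilon)$.

(ii) For $k\ge1$, the passage from $\mathcal K_{k-1}$ to $\mathcal K_k$ satisfies

$$\Delta f\le\theta_k\Delta m+O(\varepsilon^4),\quad\Delta(f-b)\le\theta_k\Delta s+O(\varepsilon^4),\quad\Delta(f-a)\le\theta_k\Delta t+O(\varepsilon^4).$$

(iii) The same passage satisfies

$$\Delta a\ge\theta_{k-1}\Delta s-\varepsilon^4,\qquad\Delta b\ge\theta_{k-1}\Delta t-\varepsilon^4 .$$

(iv) $J_K\le O(\varepsilon)$.

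PROOF.
Define $R_K=0$ and $R_{k-1}=2\varepsilon^{-4}(R_k+d_0)$ for $k=K,\dots,0$.

Start with $S=T=V$ and with $F$ the set of all adjacent ordered pairs of $H$, so that $|F|=2M^\delta|H|$. Apply Lemma 1. Since $A,B\subseteq H$, the resulting configuration has $f-a\ge\delta-\eta$ and $f-b\ge\delta-\eta$.

Now perform stages $k=0,\dots,K$. In stage $k$, let $d$ denote the current depth. While $\mathcal S_{d+R_k}$ contains a $\theta_k$-rich subset of $S$ or of $T$, make the corresponding move and replace $d$ by $d+R_k+d_0$. Let $\mathcal K_k$ be the configuration at the end of the stage.

Since $0\le s+t\le2$, Lemma 3 shows that there are at most $2\varepsilon^{-4}$ moves in all. So stage $k$ terminates and increases the depth by at most $R_{k-1}$. We can take $d^*=d_0+\sum_{k=0}^KR_{k-1}$.

Adding the inequalities of Lemma 3 over the moves of a stage gives (ii), because $\varepsilon^{-4}\eta=\varepsilon^4$. Doing the same for stage $0$, where $\theta_0=\varepsilon$, gives (i).

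Let $d$ be the depth at the end of stage $k-1$. The sets $S_k$ and $T_k$ belong to $\mathcal S_{d+R_{k-1}}$. Since stage $k-1$ has terminated, they are not $\theta_{k-1}$-rich in $\mathcal K_{k-1}$. As $A_k\subseteq A_{k-1}\cap S_k$ and $B_k\subseteq B_{k-1}\cap T_k$, this gives (iii).

Finally, a singleton of $A_K$ is not $\theta_K$-rich in $\mathcal K_K$. Hence $a_K\ge(1-\varepsilon)s_K-\varepsilon^4$, so $s_K-a_K\le2\varepsilon$. Likewise $t_K-b_K\le2\varepsilon$. Since $f_K\le m_K$, we obtain $J_K\le4\varepsilon$. □

For the passage from $\mathcal K_{k-1}$ to $\mathcal K_k$, put

$$\alpha_k=(\Delta(f-b))^+,\qquad\beta_k=(\Delta(f-a))^+,\qquad\gamma_k=(\Delta J)^+,\qquad r_k=\frac{1-\theta_k}{\theta_k}.$$

The next lemma shows that a loss of degree and a decrease of $J$ must both be paid for by a decrease of $|S|$ and $|T|$.

**LEMMA 5.**

$$\sum_{k=1}^K\Bigl[(1+r_k)\alpha_k+\Bigl(1+\frac1{r_k}\Bigr)\gamma_k\Bigr]\le s_0-s_K+O(\varepsilon).$$

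The same inequality holds with $\beta$ and $t$ in place of $\alpha$ and $s$.

PROOF.
Fix $k\ge1$, and write $\theta=\theta_k$ and $\alpha=\Delta(f-b)$. By the definition of $J$,

$$\Delta J=\Delta s+\Delta t-\Delta m-\Delta a+\alpha .$$

By (ii), $\theta\Delta m\ge\alpha+\Delta b-O(\varepsilon^4)$. Hence

$$(1-\theta)\alpha+\theta\Delta J\le\theta(\Delta s-\Delta a)+(\theta\Delta t-\Delta b)+O(\varepsilon^4).$$

Using (iii) and $\theta_{k-1}=\theta-\varepsilon^2$, we get

$$(1-\theta)\alpha+\theta\Delta J\le\theta(1-\theta)\Delta s+\varepsilon^2(\Delta s+\Delta t)+O(\varepsilon^4).\tag{1}$$

By the second inequality of (ii), inequality (1) also holds with $0$ in place of $\Delta J$. It therefore holds with $\gamma_k$ in place of $\Delta J$.

The average degree of $F_k$ on $B_k$ is at most the largest degree of $F_{k-1}$ on $B_{k-1}$. By (C1), this gives $\alpha\ge-2\eta$. So $\alpha$ can also be replaced by $\alpha_k$ in (1).

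Divide by $\theta(1-\theta)\ge\varepsilon/2$:

$$\frac{\alpha_k}{\theta_k}+\frac{\gamma_k}{1-\theta_k}\le\Delta s+2\varepsilon(\Delta s+\Delta t)+O(\varepsilon^3).$$

Now add these $K\le\varepsilon^{-2}$ inequalities. The quantities $\Delta s+\Delta t$ have sum at most $2$, and $1/\theta_k=1+r_k$, $1/(1-\theta_k)=1+1/r_k$. This proves the first assertion. The second is symmetric. □

**THEOREM 1.**
Fix $c>c_0$. There is a deterministic polynomial-time algorithm which, given a system with $M$ items and nonnegative weights, not all zero, returns an admissible vector $p$ whose density is at least the largest density of a free set divided by $O(M^c)$. Moreover $|p|\ge1/(2M^2)$, and the entries of $p$ have a common denominator at most $2M^4$.

PROOF.
Suppose first that the weights are in $\{0,1\}$. If $M$ is below the threshold required by $\varepsilon$, two adjacent singletons give a constant ratio. So assume that $M$ is large.

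By (i) and (iv), for every $k$,

$$f_k-b_k\ge\delta-\sum_{j\le k}\alpha_j-O(\varepsilon),\qquad f_k-a_k\ge\delta-\sum_{j\le k}\beta_j-O(\varepsilon),\tag{2}$$

$$J_k\le\sum_{j>k}\gamma_j+O(\varepsilon).$$

Put $g=\delta-\sigma-C\varepsilon$, where $C\ge1$ is a large absolute constant, and suppose $g>0$. Lemma 2, applied to each $\mathcal K_k$, gives the hypothesis of Lemma 0. With the notation of that lemma,

$$\sum_k\gamma_k\ge g,\qquad\iota+\kappa\ge2\sqrt{\iota\kappa}\ge g\sqrt{8/e}.$$

Since $|F_K|\le|A_K||B_K|$, we have $s_K\ge f_K-b_K$ and $t_K\ge f_K-a_K$. Insert these bounds, together with (2) and $s_0,t_0\le1$, into the two inequalities of Lemma 5. The terms $\sum\alpha_k$ and $\sum\beta_k$ cancel, and we obtain

$$\delta+\kappa+\sum_k\gamma_k+\iota\le1+O(\varepsilon).$$

Also $\delta\ge g$, because $\sigma\ge-\eta$. Therefore $g\,(2+\sqrt{8/e})\le1+O(\varepsilon)$. Whether or not $g>0$, it follows that

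$$\delta-\sigma\le c_0+O(\varepsilon).$$

Choose $\varepsilon$ so that the right side is at most some $c'<c$.

For general weights, let $\bar w$ be the largest weight. The optimal density is at least $\bar w/2$. The pairs of weight below $\bar w/(2M)$ contribute at most $\bar w/4$ to the density of any set, so discard them. Split the other pairs into $O(\log M)$ groups, each with weights within a factor $2$ of each other. Run the algorithm on each group with unit weights, and keep the vector of largest density for the original weights. The ratio is $O(M^{c'}\log M)=O(M^c)$. The last assertion follows from the form of the vectors in Definition 1. □

## 4. Optimization and separation

A dense vector may occupy only a few classes. We combine many such vectors by multiplicative price updates, as in the packing algorithm of Garg and Könemann (2007).

**THEOREM 2.**
Fix $c>c_0$. Consider a system with nonnegative weights and with $\nu$ classes in all, each containing at most $q$ items. A free set whose weight is within a factor $O((\nu q)^c)$ of the maximum can be found in deterministic polynomial time.

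PROOF.
Let OPT be the maximum, which we may assume positive. Fix $c'\in(c_0,c)$ and put $\ell=\lceil\log_2(8\nu)\rceil$. Each class $\Gamma$ has a price $\omega_\Gamma$, initially $1$. Let $\Omega$ be the sum of all prices, and let $\omega(v)$ be the sum of the prices of the row and the column of item $v$. Repeat the following while $\Omega<2\nu$.

*a) Copies.* Let $n_v$ be the smallest power of two that is at least both prices of $v$. Then $\omega(v)/2\le n_v\le2\omega(v)$. Also $n_v<4\nu$, so $n_v$ takes at most $\ell$ values.

Form a new system with items $(v,j)$, $1\le j\le n_v$. The row of $(v,j)$ is the triple (row of $v$, $n_v$, $j$), and its column is defined in the same way. A copy of $u$ and a copy of $v\ne u$ have weight $w_{uv}/(n_un_v)$. Two copies of the same item have weight $0$.

The new system has at most $2q\Omega\le4\nu q$ items. The copies of an optimal free set form a free set with at most $2\Omega\le4\nu$ items and with weight OPT. Theorem 1 therefore returns an admissible vector $\tilde p$ with

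$$w(\tilde p)\ge\frac{\mathrm{OPT}}{4\nu\rho}\,|\tilde p|,\qquad\rho=O((\nu q)^{c'}).$$

*b) Update.* Let $p_v$ be the average of $\tilde p$ over the copies of $v$. Then $w(p)=w(\tilde p)$ and $\sum_vn_vp_v=|\tilde p|$. The items of a class $\Gamma$ with a given value of $n_v$ contribute at most $1$ to $p(\Gamma)$, so $p(\Gamma)\le\ell$.

Multiply each price $\omega_\Gamma$ by $1+p(\Gamma)/\ell$. This increases $\Omega$ by $\ell^{-1}\sum_v\omega(v)p_v$, which lies between $|\tilde p|/(2\ell)$ and $2|\tilde p|/\ell$.

By the last assertion of Theorem 1, the number of iterations and the encoding lengths are polynomial. Let $P$ be the sum of the vectors $p$ over all iterations. Since $\Omega$ has increased by at least $\nu$, we have $\sum|\tilde p|\ge\nu\ell/2$. As the weights are nonnegative,

$$w(P)\ge\sum w(p)\ge\frac{\ell\,\mathrm{OPT}}{8\rho}.$$

The final prices are at most $4\nu$, and $1+z\ge2^z$ on $[0,1]$. Hence $2^{P(\Gamma)/\ell}\le4\nu$, and so $P(\Gamma)\le\ell^2$. Result 2, applied to $P/\ell^2$, gives a free set of weight at least $\mathrm{OPT}/(1024\,\rho\,\ell^3)$. □

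**COROLLARY.**
Fix $c>c_0$. With nonnegative weights, Max 2-CSP can be approximated within $O(N^c)$ and Max QAP within $O(n^{2c})$, in deterministic polynomial time. In particular, the ratios $O(N^{0.27})$ and $O(n^{0.54})$ are attained.

PROOF.
For Max 2-CSP, the items are the pairs (variable, value), and both partitions group the items by variable. The weight of two items on distinct variables is the total weight of the constraints on these variables that they satisfy. Here $\nu=2n$.

For Max QAP, the items are the pairs $(i,j)$, with row $i$ and column $j$. Two items in distinct rows and columns have weight $q_{ij\,hk}+q_{hk\,ij}$. Here $\nu=2n$ and $q=n$.

In both cases a free set extends to a complete solution without loss of weight. For Max QAP, also maximize the linear part exactly by linear assignment, and return the better of the two permutations. This at most doubles the ratio. □

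We now compare this guarantee with the facets of Billionnet, Elloumi and Faye. On the affine hull of $P_n$, their inequality $I_C$ can be written

$$\sum_{v\in C}\bigl(y_{ij\,lv}+y_{lv\,hj}+y_{lv\,hk}-x_{lv}\bigr)\le y_{ij\,hk},\tag{3}$$

where the rows $i,h,l$ are distinct, $j\ne k$, and $C$ is a set of columns avoiding $j$ and $k$. The inequalities $I_L$ are obtained by exchanging rows and columns. The example below uses random shift constraints, a familiar source of gaps for unique games.

**PROPOSITION 1.**
For all large $n$, there is an objective with coefficients in $\{0,1\}$ whose maximum over $P_n'$, strengthened by all the inequalities $I_C$ and $I_L$, exceeds its maximum over $P_n$ by a factor $\Omega(n/\log^2n)$.

PROOF.
Identify the columns with $\mathbb Z_n$. For $i<h$, choose $g_{ih}$ uniformly and independently in $\mathbb Z_n\setminus\{0\}$, and put $g_{hi}=-g_{ih}$. The objective counts the pairs $i<h$ with $\pi(h)-\pi(i)=g_{ih}$.

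Let $\Lambda=\lceil3\ln n\rceil$. For fixed $i$, a given value occurs more than $\Lambda$ times among the $g_{ih}$ with probability at most $1/\Lambda!$. A given permutation has value above $n\Lambda$ with probability at most $(e/(2\Lambda))^{n\Lambda}$. By a union bound, we can fix the $g_{ih}$ so that none of these events occurs.

Let $\bar Y$ be the average of all vertices of $P_n$, and let $Y^{ih}$ be the average of those with $\pi(h)-\pi(i)=g_{ih}$. All these points have $x\equiv1/n$. Put

$$Y=\bar Y+\tau\sum_{i<h}(Y^{ih}-\bar Y),\qquad\tau=\frac1{2\Lambda+2}.$$

Fix a coordinate $y_{lv\,l'v'}$ and measure it in units of its value $1/(n(n-1))$ at $\bar Y$. The terms of the sum contribute as follows.

- The pair $\{i,h\}=\{l,l'\}$ contributes $n-2$ if the coordinate occurs in the objective, and $-1$ otherwise.
- A pair $\{l,h\}$ with $h\ne l'$ contributes a nonnegative amount, unless $g_{lh}=v'-v$, in which case it contributes $-1$. The same holds with the roles of $(l,v)$ and $(l',v')$ exchanged. These pairs contribute at least $-2\Lambda$ in all.
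- For a pair disjoint from $\{l,l'\}$, the coordinate of $Y^{ih}$ is at least $\frac{n-4}{n(n-2)(n-3)}$. So the pair contributes at least $-\frac2{(n-2)(n-3)}$ units, and these pairs contribute at least $-1$ in all.

Hence $Y\ge0$, and every coordinate occurring in the objective is at least $\tau/n$. Since $Y$ lies in the affine hull, $Y\in P_n'$. In particular its $y$-coordinates are at most $1/n$.

For $n\ge10$, the point $(Y+3\bar Y)/4$ has all $y$-coordinates at most $1/(3n)$. It therefore satisfies (3) and the transposed inequalities. Its value is at least $\frac\tau4\binom n2$, whereas every permutation has value at most $n\Lambda$. □

The Corollary yields cuts with a much better worst-case guarantee. The argument is that of Carr and Vempala (2002).

**THEOREM 3.**
There are an integer $\rho=O(n^{0.54})$ and a deterministic polynomial-time algorithm which, given a rational point $Y=(x,y)\ge0$, returns one of the following:

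- an inequality valid for $P_n$ and violated by $Y$;
- a convex combination of vertices of $P_n$ that is coordinatewise at least $Y/(2\rho)$.

PROOF.
Let $\rho$ be an integer bound on the ratio of the Corollary for Max QAP. Apply the ellipsoid method (Grötschel, Lovász and Schrijver 1988) to the following system in the unknown $W$:

$$W\ge0,\qquad W\cdot Y\ge2\rho,\qquad W\cdot Z\le1\ \text{ for every vertex }Z\text{ of }P_n.$$

When a query $W$ satisfies the first two conditions, run the algorithm of the Corollary with objective $W$, and let $Z$ be the vertex it returns. If $W\cdot Z>1$, pass this violated constraint to the ellipsoid method. Otherwise the inequality $W\cdot X\le\rho$ is valid for all $X\in P_n$ and is violated by $Y$, and we return it.

If no inequality is returned, the ellipsoid method proves the system infeasible using polynomially many vertices $Z_1,\dots,Z_r$. Then

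$$\max\{W\cdot Y:\ W\ge0,\ W\cdot Z_j\le1\ \text{for }j=1,\dots,r\}<2\rho.$$

Solving the dual program gives $\lambda_j\ge0$ with $\sum\lambda_j<2\rho$ and $\sum\lambda_jZ_j\ge Y$. Divide by $2\rho$ and put the remaining weight on any vertex. □

**REMARK 1.**
Suppose that $Y\ge0$ maximizes a nonnegative objective over a relaxation of $P_n$. Then Theorem 3 either cuts off $Y$, or produces a permutation whose value is within a factor $2\rho$ of the bound given by $Y$.

## 5. Conclusion

For maximization with nonnegative coefficients, we have proved the following:

- Max 2-CSP can be approximated within $O(N^{0.27})$ on all instances, which improves the exponent $1/3$;
- Max QAP with arbitrary coefficients can be approximated within $O(n^{0.54})$, and $P_n$ admits approximate separation with the same guarantee;
- the relaxation $P_n'$ with all the facets $I_C$ and $I_L$ leaves a gap $\Omega(n/\log^2n)$.

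We do not reach the log-density exponent $1/4$, and we do not improve the ratio $O(\sqrt n)$ known for coefficients in product form. The difference between $c_0$ and $1/4$ comes only from the fact that the two sides of a configuration may lose degree at different stages. If $\alpha_k=\beta_k$ for all $k$, the constant $2/e$ in Lemma 0 can be replaced by $1$, and the proof gives every exponent above $1/4$. Whether such a balanced chain can always be found is open. The depth $d^*$ is also far too large for computation, so a practical cut generation method would need a much smaller family of sets.

## References

W.P. Adams, T.A. Johnson. *Improved linear programming-based lower bounds for the quadratic assignment problem*. DIMACS Series in Discrete Mathematics and Theoretical Computer Science 16 (1994) 43-75.

P. Aurora, H.R. Tiwary. *On the complexity of some facet-defining inequalities of the QAP-polytope*. arXiv:2010.06401 (2020).

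A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. *Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph*. Proceedings of STOC (2010).

A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. CEDRIC.

R. Carr, S. Vempala. *Randomized metarounding*. Random Structures and Algorithms 20 (2002) 343-352.

M. Charikar, M. Hajiaghayi, H. Karloff. *Improved approximation algorithms for label cover problems*. Algorithmica 61 (2011) 190-206.

E. Chlamtáč, P. Manurangsi, D. Moshkovitz, A. Vijayaraghavan. *Approximation algorithms for label cover and the log-density threshold*. Proceedings of SODA (2017).

N. Garg, J. Könemann. *Faster and simpler algorithms for multicommodity flow and other fractional packing problems*. SIAM Journal on Computing 37 (2007) 630-652.

M. Grötschel, L. Lovász, A. Schrijver. *Geometric algorithms and combinatorial optimization*. Springer (1988).

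G. Harder, M.S. Narasimhan. *On the cohomology groups of moduli spaces of vector bundles on curves*. Mathematische Annalen 212 (1975) 215-248.

M. Jünger, V. Kaibel. *Box-inequalities for quadratic assignment polytopes*. Mathematical Programming 91 (2001) 175-197.

K. Makarychev, R. Manokaran, M. Sviridenko. *Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm*. ACM Transactions on Algorithms 10 (2014).

P. Manurangsi, D. Moshkovitz. *Improved approximation algorithms for projection games*. Algorithmica 77 (2017) 555-594.

V. Nagarajan, M. Sviridenko. *On the maximum quadratic assignment problem*. Mathematics of Operations Research 34 (2009) 859-868.

D. Peleg. *Approximation algorithms for the Label-Cover$_{MAX}$ and Red-Blue Set Cover problems*. Journal of Discrete Algorithms 5 (2007) 55-64.

S. Sahni, T. Gonzalez. *P-complete approximation problems*. Journal of the ACM 23 (1976) 555-565.
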